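# Local Convergence of Douglas–Rachford Methods on Regular Problems Characterizes Symmetric Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence theorems for the Douglas–Rachford method on Hadamard manifolds, and for its inertial and $p$-accelerated variants, assume that a composition of two reflections is nonexpansive. We determine on which manifolds these methods converge locally without that assumption.

On a symmetric Hadamard manifold, all three methods converge linearly from every point near a fixed point that satisfies an error bound. This holds for nonsmooth convex functions, every step size and the standard relaxation and inertial parameters. On every other Hadamard manifold, for each step size and each relaxation sequence, there is a smooth strongly convex problem on which the Douglas–Rachford method misses the solution from almost every starting point. Moreover, on such a manifold, no differentiable method that stores one point and calls each proximal map once, with constant step sizes, is locally linearly convergent for all smooth strongly convex problems.

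We also give a corrected method, with a step-size condition involving the multiplier, that converges locally under the error bound on every Hadamard manifold. The error bound is verified for nondegenerate Heron problems and for total variation denoising of almost every image.

**Keywords:** Douglas–Rachford methods, Hadamard manifolds, Symmetric spaces, Inertial methods, Generalized Heron problems

## 1 Introduction

The Douglas–Rachford method [1, 2] minimizes a sum of two convex functions while using only their separate proximal maps. In Hilbert space it converges for every step size, because reflections of convex functions are nonexpansive.

Let $\mathcal M$ be a Hadamard manifold and let $\phi,\psi\colon\mathcal M\to(-\infty,+\infty]$ be proper, geodesically convex and lower semicontinuous. For the problem

$$\min_{x\in\mathcal M}\ \phi(x)+\psi(x),\tag{1}$$

Bergmann, Persch and Steidl [3] introduced the iteration

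$$z_{n+1}=\gamma(z_n,Tz_n;\alpha_n),\qquad T=R_{\lambda\phi}R_{\lambda\psi}.\tag{2}$$

Here $\gamma(x,y;t)=\exp_x(t\exp_x^{-1}y)$ for $t\in\mathbb R$, and $R_{\lambda f}(z)=\gamma(\operatorname{Prox}_{\lambda f}(z),z;-1)$. Sahu, Sharma and Gautam [4] added inertial and $p$-accelerated versions, following [5], and applied them to the generalized Heron problem.

The convergence theorems in [3, 4] require $T$ to be nonexpansive. On a curved manifold, however, reflections can be expansive [3, 6]. Reflections of convex sets are nonexpansive in constant curvature [6], but the parallel methods work on a power $\mathcal M^N$ with $N\ge2$, which has constant curvature only if $\mathcal M$ is flat. The experiments in [4] all take place on flat manifolds. Those in [3] show convergence on positive definite matrices, and the survey [7] records that this has no theoretical explanation.

It is therefore natural to ask which geometry the method needs. We answer this question for local convergence.

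1. On symmetric Hadamard manifolds, all three methods converge locally linearly at every *regular* fixed point, that is, one satisfying an error bound (Theorem 8). The functions may be nonsmooth, the step size is arbitrary, and the other parameters satisfy conditions (C1)–(C3) of [4].
2. On every nonsymmetric Hadamard manifold, once the parameters are chosen, some smooth strongly convex problem defeats the method from almost every starting point (Theorem 10). This covers every relaxation sequence and every power $p$. It also covers positive inertia bounded away from one, with relaxation bounded away from zero.
3. On a nonsymmetric manifold, the failure cannot be removed by redefining the reflection and the averaging. No $C^1$ method with constant step sizes, one stored point and one call to each proximal map converges locally linearly on all smooth strongly convex problems (Theorem 14).
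4. If the second step size may depend on the size of the multiplier, a corrected method converges locally linearly at regular points on every Hadamard manifold (Theorem 17).
5. Regularity holds for total variation denoising of almost every image and for nondegenerate Heron problems (Theorems 19 and 20). This gives local convergence of the parallel methods of [3, 4] for these problems on hyperbolic spaces and on positive definite matrices.

All of these results come from one observation. Near a solution with multiplier $u$, the two proximal maps behave like Euclidean resolvents in two different inner products. These are the Hessians of half the squared distance from $\exp(\lambda u)$ and from $\exp(-\lambda u)$. They agree for all $u$ precisely on symmetric spaces, and any disagreement can be turned into an instability.

Several ingredients come from earlier work. Linear convergence from almost nonexpansiveness and an error bound is the approach of Luke, Thao and Tam [8], and the inertial estimate is that of [5]. Descriptions of symmetric spaces through geodesic spheres and horospheres are classical [9, 10]. Almost sure avoidance of unstable fixed points is familiar from gradient descent [11]. The class of methods in item 3 is a nonlinear analogue of Ryu's frugal splittings without lifting [12]. In flat space, our corrected method is an instance of Douglas–Rachford splitting with unequal step sizes [13, 14].

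## 2 Preliminaries

Throughout, $\mathcal M$ is a finite-dimensional Hadamard manifold with distance $d$, norm $|\cdot|$ and parallel transport $P_{y,x}\colon\mathcal T_x\mathcal M\to\mathcal T_y\mathcal M$; see [15]. It is *symmetric* if every geodesic symmetry $\sigma_x=\gamma(x,\cdot\,;-1)$ is an isometry. Hyperbolic spaces, positive definite matrices with the affine-invariant metric, and their products are symmetric.

A *convex pair* consists of two functions $\phi,\psi$ as in (1). It is *smooth strongly convex* if both functions are $C^\infty$ on $\mathcal M$ and their Hessians are bounded below by a positive multiple of the identity.

Proximal maps are nonexpansive and satisfy [16, 17]

$$x=\operatorname{Prox}_{\lambda f}(z)\iff\lambda^{-1}\exp_x^{-1}z\in\partial f(x).\tag{3}$$

In the tangent bundle, put

$$\Gamma_\psi=\{(x,u):u\in\partial\psi(x)\},\qquad\Gamma_\phi=\{(y,v):-v\in\partial\phi(y)\},\qquad\mathcal S=\Gamma_\psi\cap\Gamma_\phi .$$

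If $(x,u)\in\mathcal S$, then $x$ solves (1), and we call $u$ a *multiplier*. For $s_i=(x_i,u_i)$, define

$$\omega(s_1,s_2)=\langle P_{x_2,x_1}u_1-u_2,\ \exp_{x_2}^{-1}x_1\rangle .$$

Adding two subgradient inequalities gives

$$\omega\ge0\ \text{ on }\Gamma_\psi\times\Gamma_\psi,\qquad\omega\le0\ \text{ on }\Gamma_\phi\times\Gamma_\phi .\tag{4}$$

Fix step sizes $\lambda,\mu>0$. To $z\in\mathcal M$ we associate

$$\begin{aligned}&x=\operatorname{Prox}_{\lambda\psi}(z),\qquad u=\lambda^{-1}\exp_x^{-1}z,\qquad z'=\exp_x(-\mu u),\\&y=\operatorname{Prox}_{\mu\phi}(z'),\qquad v=-\mu^{-1}\exp_y^{-1}z'.\end{aligned}\tag{5}$$

The points $s(z)=(x,u)\in\Gamma_\psi$ and $s'(z)=(y,v)\in\Gamma_\phi$ are locally Lipschitz functions of $z$. Let

$$F=\{\exp_x(\lambda u):(x,u)\in\mathcal S\}.$$

By (3), $z\in F$ if and only if $x=y$, and then $s(z)=s'(z)$.

When $\mu=\lambda$, we have $z'=R_{\lambda\psi}(z)$ and $Tz=\exp_y(\lambda v)$. The points $x$ and $y$ are then the midpoints of the segments from $z'$ to $z$ and to $Tz$. Hence $2d(x,y)\le d(z,Tz)$ and $F=\operatorname{Fix}(T)$. We write $T_tz=\gamma(z,Tz;t)$.

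**Definition 1.** Let $\varrho$ be any Riemannian distance on $\mathcal{TM}$. A point $s_*=(x_*,u_*)\in\mathcal S$ is *regular* if, for some $\kappa>0$,

$$\varrho(s,\mathcal S)\le\kappa\,\varrho(s,s')\quad\text{for all }s\in\Gamma_\psi\text{ and }s'\in\Gamma_\phi\text{ near }s_* .$$

The point $z_*=\exp_{x_*}(\lambda u_*)\in F$ is then also called regular.

This is the usual error bound for the optimality system. It does not depend on the step sizes, and it allows nonunique solutions and multipliers. By (5), $\varrho(s(z),s'(z))\le Cd(x,y)$ on bounded sets. Near a regular point we therefore have

$$d(z,F)\le C\,d(x,y).\tag{6}$$

For a smooth strongly convex pair, $\Gamma_\psi$ and $\Gamma_\phi$ are submanifolds meeting transversally in one point. Thus $F$ is a single regular point.

An iteration *converges locally linearly at* $z_*\in F$ if there are $r_0,C>0$ and $\rho\in(0,1)$ with the following property. Whenever the initial points lie within distance $r\le r_0$ of $z_*$, there is $z_\infty\in F$ with $d(z_n,z_\infty)\le C\rho^nr$ for all $n$. The points $\operatorname{Prox}_{\lambda\psi}(z_n)$ then converge at the same rate to a solution of (1).

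For $u\in\mathcal T_x\mathcal M$, let $\mathcal A(u)$ be the Hessian of $\frac12d^2(\cdot,\exp_xu)$ at $x$. If the sectional curvature along the segment from $x$ to $\exp_xu$ is at least $-k^2$, with $k\ge0$, then Hessian comparison gives

$$\mathcal A(u)u=u,\qquad I\preceq\mathcal A(u)\preceq(1+k|u|)I.\tag{7}$$

**Proposition 2.**

*(i) If $\mathcal M$ is symmetric, then $\mathcal A(u)=\mathcal A(-u)$ for all $u$.*

*(ii) If $\mathcal M$ is not symmetric, there are arbitrarily short vectors $u$ with $\mathcal A(u)\ne\mathcal A(-u)$.*

*(iii) If $\mathcal M$ is not symmetric and $\lambda,\mu>0$, there is a vector $u$ for which $\lambda^{-1}\mathcal A(\lambda u)-\mu^{-1}\mathcal A(-\mu u)$ is neither zero nor definite.*

The proof is in Appendix A.

We next introduce *coordinates centered at* $\bar s=(\bar x,\bar u)\in\mathcal{TM}$. For $s=(x,u)$, put

$$\begin{aligned}\xi&=\exp_{\bar x}^{-1}x,&\zeta&=\lambda^{-1}\exp_{\bar x}^{-1}\big(\exp_x(\lambda u)\big)-\bar u,\\\nu&=P_{\bar x,x}u-\bar u,&\zeta'&=\mu^{-1}\exp_{\bar x}^{-1}\big(\exp_x(-\mu u)\big)+\bar u,\end{aligned}$$

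and set

$$A=\lambda^{-1}\mathcal A(\lambda\bar u),\qquad B=\mu^{-1}\mathcal A(-\mu\bar u).\tag{8}$$

We also regard $\zeta=\lambda^{-1}\exp_{\bar x}^{-1}z-\bar u$ as a global chart for the points $z\in\mathcal M$.

**Lemma 3.** *Let $s_1,s_2$ satisfy $|\xi_i|+|\nu_i|\le\delta\le1$. Write $\Delta$ for the difference of their coordinates, and put $\ell=|\Delta\xi|+|\Delta\nu|$. Then, uniformly for $\bar s$ in compact sets,*

$$\begin{gathered}\Delta\zeta=A\Delta\xi+\Delta\nu+O(\delta\ell),\qquad\Delta\zeta'=B\Delta\xi-\Delta\nu+O(\delta\ell),\\\omega(s_1,s_2)=\langle\Delta\nu,\Delta\xi\rangle+O(\delta\ell^2).\end{gathered}$$

*Proof.* The pair $(\xi,\nu)$ is a chart of $\mathcal{TM}$, and $\zeta,\zeta'$ are smooth in it. The vector field $x\mapsto\exp_x^{-1}z$ is minus the gradient of $\frac12d^2(\cdot,z)$. Differentiating $\lambda u=\exp_x^{-1}z$ at $\bar s$ therefore gives $d\nu=d\zeta-A\,d\xi$. In the same way, $-d\nu=d\zeta'-B\,d\xi$. The first two formulas follow from the mean value theorem.

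Transport the two factors of $\omega(s_1,s_2)$ to $\bar x$. They are smooth, vanish when $s_1=s_2$, and equal $\nu_1$ and $\xi_1$ when $s_2=\bar s$. Hence they equal $\Delta\nu+O(\delta\ell)$ and $\Delta\xi+O(\delta\ell)$. ∎

The same differentiation shows that, for a smooth vector field $X$, the differential of $x\mapsto\exp_xX(x)$ is

$$(d\exp_x)_{X(x)}\circ\big(\mathcal A(X(x))+\nabla X\big).\tag{9}$$

By (3) and (9), the proximal map of a smooth convex function $f$ is a diffeomorphism, with inverse $x\mapsto\exp_x(\lambda\operatorname{grad}f(x))$.

**Lemma 4.** *Let $(x_*,u_*)\in\mathcal{TM}$, let $H_\phi,H_\psi$ be positive definite operators on $\mathcal T_{x_*}\mathcal M$, and let $\mathcal I\subset[0,1]$ be countable. There is a smooth strongly convex pair such that*

$$\operatorname{grad}\psi(x_*)=u_*=-\operatorname{grad}\phi(x_*),\qquad\operatorname{Hess}\phi(x_*)=H_\phi,\qquad\operatorname{Hess}\psi(x_*)=H_\psi,$$

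*and such that, for each $t\in\mathcal I$, the differential of $T_t$ is invertible almost everywhere.*

The proof is in Appendix B.

## 3 Douglas–Rachford Algorithms on Symmetric Hadamard Manifolds

We recall the two algorithms of [4]. In this section $\mu=\lambda$.

**Algorithm 5** ($p$-accelerated method). Let $p\ge0$ be an integer.

**Initialization:** Take $z_1\in\mathcal M$.

**Iterative step:** Set $z_{n+1}=T^p\big(\gamma(z_n,Tz_n;\alpha_n)\big)$.

The case $p=0$ is the Douglas–Rachford method (2).

**Algorithm 6** (inertial method).

**Initialization:** Take $z_0,z_1\in\mathcal M$.

**Iterative step:** Set $w_n=\gamma(z_n,z_{n-1};-\theta_n)$ and $z_{n+1}=\gamma(w_n,Tw_n;\alpha_n)$.

We use the parameter conditions of [4, 5]:

- **(C1)** $0<a\le\alpha_n\le b<1$ for all $n$.
- **(C2)** The sequence $\{\theta_n\}$ is nondecreasing.
- **(C3)** $0\le\theta_n\le\theta<\epsilon/(1+\epsilon+\max\{1,\epsilon\})$ for all $n$, where $\epsilon=(1-b)/b$.

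The operator $T$ may expand the Riemannian distance. On a symmetric space, another norm makes it nonexpansive to first order at a fixed point.

**Proposition 7.** *Let $\mathcal M$ be symmetric, let $(\phi,\psi)$ be a convex pair, and let $z_*\in F$. Identify $\mathcal M$ with a vector space through the chart $\zeta$ centered at $s(z_*)$, and put $\|\zeta\|^2=\langle A^{-1}\zeta,\zeta\rangle$. There is a constant $C$ such that, for all small $\delta$,*

$$\|Tz_1-Tz_2\|\le(1+C\delta)\|z_1-z_2\|\quad\text{whenever }\|z_1\|,\|z_2\|\le\delta .$$

*Proof.* Proposition 2(i) gives $A=B$. Since $\|A\xi+\nu\|^2-\|A\xi-\nu\|^2=4\langle\nu,\xi\rangle$, Lemma 3 yields

$$\|\Delta\zeta\|^2-\|\Delta\zeta'\|^2=4\,\omega(s_1,s_2)+O(\delta\ell^2).$$

Apply this first to $s(z_1),s(z_2)$ and then to $s'(z_1),s'(z_2)$. All four points lie within $O(\delta)$ of $s(z_*)$, and in both cases $\ell=O(\|z_1-z_2\|)$.

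The difference $\Delta\zeta'$ is the same in the two cases. The difference $\Delta\zeta$ is $z_1-z_2$ in the first case and $Tz_1-Tz_2$ in the second. Subtracting and using (4), we obtain

$$\|Tz_1-Tz_2\|^2\le\|z_1-z_2\|^2+O(\delta)\|z_1-z_2\|^2 .\qquad∎$$

**Theorem 8.** *Let $\mathcal M$ be a symmetric Hadamard manifold, $(\phi,\psi)$ a convex pair, $\lambda>0$, and $z_*$ a regular fixed point of $T$.*

*(i) Under (C1), Algorithm 5 converges locally linearly at $z_*$, for every $p\ge0$.*

*(ii) Under (C1)–(C3), Algorithm 6 converges locally linearly at $z_*$.*

*Proof.* We work in the chart and norm of Proposition 7, so $z_*=0$. Constants are independent of the small radius $\delta$.

On bounded sets, the chart distance is equivalent to $d$. Thus (6) gives $\operatorname{dist}(z,F)\le\kappa\|z-Tz\|$ near $0$, for some $\kappa$. The geodesic equation gives

$$\gamma(z,w;t)=z+t(w-z)+O(\|w-z\|^2)\qquad(|t|\le1).$$

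Let $w\in\mathcal M$ and $\bar z\in F$ have norm $O(\delta)$. Proposition 7 and the Hilbert space identity for convex combinations imply

$$\|T_{\alpha_n}w-\bar z\|^2\le(1+C\delta)\|w-\bar z\|^2-\alpha_n(1-\alpha_n)\|w-Tw\|^2 .\tag{10}$$

(i) Put $e_n=\operatorname{dist}(z_n,F)$ and suppose that $\|z_n\|\le\delta$. Apply (10) with $w=z_n$ and a nearest point $\bar z\in F$. Then apply Proposition 7 a further $p$ times. This gives

$$e_{n+1}^2\le\|z_{n+1}-\bar z\|^2\le(1+C\delta)^{2p}\big(1-a(1-b)\kappa^{-2}+C\delta\big)e_n^2 .$$

For small $\delta$, the factor on the right is less than one.

(ii) Put $d_n=z_n-z_{n-1}$. By (C3), we can choose $L$ with

$$\theta(1+\max\{1,\epsilon\})<L<\epsilon(1-\theta).$$

For $\bar z\in F$ with $\|\bar z\|\le2\delta$, define

$$E_n(\bar z)=\|z_n-\bar z\|^2-\theta_n\|z_{n-1}-\bar z\|^2+L\|d_n\|^2 .$$

We have $E_n(\bar z)\ge(1-2\theta)\|z_n-\bar z\|^2+(L-2\theta)\|d_n\|^2$, and both coefficients are positive. Hence $E_n(\bar z)$ is comparable to $\|z_n-\bar z\|^2+\|d_n\|^2$, uniformly in $n$.

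Suppose that $\|z_{n-1}\|,\|z_n\|\le\delta$. Up to errors of size $O(E_n(\bar z))$, we have $w_n=z_n+\theta_nd_n$ and $\alpha_n(Tw_n-w_n)=d_{n+1}-\theta_nd_n$. Therefore (10) gives

$$\|z_{n+1}-\bar z\|^2\le\|z_n+\theta_nd_n-\bar z\|^2-\epsilon\|d_{n+1}-\theta_nd_n\|^2+C\delta E_n(\bar z).$$

Insert the relations

$$\begin{aligned}\|z_n+\theta_nd_n-\bar z\|^2&=(1+\theta_n)\|z_n-\bar z\|^2-\theta_n\|z_{n-1}-\bar z\|^2+\theta_n(1+\theta_n)\|d_n\|^2,\\\|d_{n+1}-\theta_nd_n\|^2&\ge(1-\theta_n)\|d_{n+1}\|^2-\theta_n(1-\theta_n)\|d_n\|^2 .\end{aligned}$$

By (C2) and the choice of $L$, there is $c>0$ such that

$$E_{n+1}(\bar z)\le(1+C\delta)E_n(\bar z)-c\big(\|d_n\|^2+\|d_{n+1}\|^2\big).\tag{11}$$

Put $e_n^2=\min_{\bar z}E_n(\bar z)$. Since $a\,d(w_n,Tw_n)\le d(z_{n-1},z_n)+d(z_n,z_{n+1})$, the error bound at $w_n$ gives

$$\operatorname{dist}(z_n,F)\le C(\|d_n\|+\|d_{n+1}\|).$$

Thus $e_n^2\le C(\|d_n\|^2+\|d_{n+1}\|^2)$. For small $\delta$, inequality (11) shows that $e_n$ decreases by a fixed factor.

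In both cases we have found $\rho<1$ such that, as long as the iterates up to $z_n$ have norm at most $\delta$,

$$e_{n+1}\le\rho e_n,\qquad\|z_{n+1}-z_n\|+\operatorname{dist}(z_n,F)\le Ce_n .\tag{12}$$

If the initial points lie within $r$ of $z_*$, then $e_1\le Cr$. Summing (12) shows by induction that, for small $r$, the iterates never leave the ball of radius $\delta$. They form a Cauchy sequence, their limit lies in the closed set $F$, and their distance to the limit is $O(\rho^nr)$. ∎

## 4 Douglas–Rachford Algorithms on Nonsymmetric Hadamard Manifolds

Consider a smooth strongly convex pair with $\mathcal S=\{s_*\}$, and let $H_\phi,H_\psi$ be its Hessians at the minimizer. Use coordinates centered at $s_*$, and let $\xi$ and $\eta$ denote the coordinates of $x$ and $y$ in (5). By Lemma 3, to first order,

$$\zeta=(A+H_\psi)\xi,\qquad\zeta'=(A+B)\xi-\zeta=(B+H_\phi)\eta .$$

Hence the differential of $\zeta\mapsto\xi-\eta$ at $0$ is

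$$G=Q_\phi+Q_\psi-Q_\phi(A+B)Q_\psi,\qquad Q_\phi=(B+H_\phi)^{-1},\quad Q_\psi=(A+H_\psi)^{-1}.\tag{13}$$

When $\mu=\lambda$, the coordinate of $Tz$ is $(A+B)\eta-\zeta'$ to first order. Thus

$$dT(0)=I-(A+B)G.\tag{14}$$

**Lemma 9.** *Let $A,B$ be positive definite and put $D=A-B$. Let $\mathcal G$ be the closure of the set of operators (13) with $H_\phi,H_\psi\succ0$. Let $v\ne0$ and $w$ be vectors.*

*(i) The operator $vv^\top/\langle Av,v\rangle$ belongs to $\mathcal G$.*

*(ii) There is a smooth curve $G_\tau\in\mathcal G$, defined for small $|\tau|$, with $G_0=0$ and the following property. For every operator $K$, with symmetric part $S$ and skew part $W$,*

$$\operatorname{tr}(K\dot G_0)=\frac{\big\langle\,\langle Dv,v\rangle Sv-\langle Sv,v\rangle Dv+\langle(A+B)v,v\rangle Wv,\ w\big\rangle}{\langle Av,v\rangle\langle Bv,v\rangle}.\tag{15}$$

*Proof.* The closure of the set of pairs $(Q_\phi,Q_\psi)$ is given by $0\preceq Q_\phi\preceq B^{-1}$ and $0\preceq Q_\psi\preceq A^{-1}$. Put $a_v=\langle Av,v\rangle$ and $b_v=\langle Bv,v\rangle$. By the Cauchy–Schwarz inequality, we may take $Q_\psi=vv^\top/a_v$. The choice $Q_\phi=0$ proves (i).

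For (ii), take $Q_\phi=v_\tau v_\tau^\top/\langle Bv_\tau,v_\tau\rangle$ with $v_\tau=v+\tau w$. Then

$$G_0=\Big(\frac1{b_v}+\frac1{a_v}-\frac{a_v+b_v}{a_vb_v}\Big)vv^\top=0,$$

and

$$\begin{aligned}\dot G_0&=\Big(\frac{wv^\top+vw^\top}{b_v}-\frac{2\langle Bv,w\rangle}{b_v^2}vv^\top\Big)\Big(I-\frac{(A+B)vv^\top}{a_v}\Big)\\&=\frac{a_v\,vw^\top-b_v\,wv^\top-\langle Dv,w\rangle\,vv^\top}{a_vb_v}.\end{aligned}$$

Multiplying by $K$ and taking the trace gives (15). ∎

### 4.1 Failure from almost every starting point

**Theorem 10.** *Let $\mathcal M$ be a nonsymmetric Hadamard manifold and let $\lambda,\varepsilon>0$. Fix one of the following methods:*

*(I) Algorithm 5, with any $p\ge0$ and any sequence $\{\alpha_n\}\subset[0,1]$;*

*(II) Algorithm 6, with $0<a\le\alpha_n\le1$ and $0<\theta_n\le\theta<1$.*

*Then there is a smooth strongly convex pair, with minimizer $x_*$ and $|\operatorname{grad}\psi(x_*)|<\varepsilon$, that has the following property. For almost every $z_1$ in case (I), and almost every $(z_0,z_1)$ in case (II), the sequence $\{z_n\}$ does not converge to the fixed point of $T$, and $\{\operatorname{Prox}_{\lambda\psi}(z_n)\}$ does not converge to $x_*$.*

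*Proof.* The two conclusions are equivalent, because $\operatorname{Prox}_{\lambda\psi}$ is a diffeomorphism.

Count each application of $T$ as a separate step. Both methods then have the form

$$w_n=\gamma(z_n,z_{n-1};-\theta_n),\qquad z_{n+1}=T_{t_n}w_n,\qquad t_n\in[0,1],$$

where $\theta_n=\theta=0$ in case (I). If the original sequence converges to the fixed point, so do the inserted points. The *state* at time $n$ is $z_n$ in case (I) and $(z_{n-1},z_n)$ in case (II).

*Step 1: the pair.* By Proposition 2(ii), choose $(x_*,u_*)$ with $0<|u_*|<\varepsilon$ and $D=A-B\neq0$. By (7), $Du_*=0$, so $D$ is not a multiple of $K=A+B$. Hence $Dv$ and $Kv$ are linearly independent for some $v$. By (15), we can choose $w$ so that

$$Y=-K\dot G_0$$

has positive trace.

For small $\tau>0$, approximate $G_\tau$ within $\tau^2$ by an operator (13). Lemma 4 and (14) then provide a smooth strongly convex pair with

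$$|dT(0)-I-\tau Y|\le C\tau^2,$$

for which every $T_{t_n}$ has an invertible differential almost everywhere. Here and below, $C$ is independent of $\tau$ and of the pair.

The map $T_t$ is smooth in $(t,z)$, with $T_0=\mathrm{id}$ and $dT_t(0)=I+t(dT(0)-I)$. Hence, on a small ball $U$ about $0$,

$$|dT_t(z)-I-t\tau Y|\le Ct\tau^2\qquad(0\le t\le1).\tag{16}$$

We shrink $U$ so that, on $U\times U$, the differential of each extrapolation map $(z_{n-1},z_n)\mapsto w_n$ is within $\tau^2$ of its value at $(0,0)$.

*Step 2: an invariant cone.* Choose $\beta>0$ so that $Y-\beta I$ has an eigenvalue with positive real part and none with zero real part. On its unstable subspace, take an inner product for which $Y-\beta I$ has positive definite symmetric part. On its stable subspace, take one for which the symmetric part is negative definite. A multiple of their difference is a symmetric bilinear form $q$ with

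$$q(\zeta,Y\zeta)\ge\beta q(\zeta,\zeta)+|\zeta|^2,\qquad q(e,e)>0\ \text{ for some vector }e.\tag{17}$$

Consider two orbits whose states and extrapolated points remain in $U$ from time $n_0$ on. Let $\Delta_n$ be the difference of their $n$th points, and put $h_n=\Delta_n-\Delta_{n-1}$. In case (I), set $h_{n_0}=0$. Put $\Lambda=(|Y|+1)/(1-\theta)$. We claim that, for small $\tau$, the conditions

$$q(\Delta_n,\Delta_n)>0,\qquad q(\Delta_n,h_n)\ge0,\qquad|h_n|\le\Lambda\tau|\Delta_n|\tag{18}$$

pass from $n$ to $n+1$, and that $q(\Delta_{n+1},\Delta_{n+1})\ge q(\Delta_n,\Delta_n)$.

Assume (18). By (16) and the mean value theorem,

$$\begin{gathered}h_{n+1}=\theta_nh_n+t_n\tau Y\Delta_n+r_n,\\|r_n|\le Ct_n\tau^2|\Delta_n|,\qquad|h_{n+1}|^2\le Ct_n\tau^2|\Delta_n|^2 .\end{gathered}$$

In case (II), the factor $t_n$ in these bounds is justified by $t_n\ge a$. From (17) and (18),

$$q(\Delta_n,h_{n+1})\ge t_n\tau(1-C\tau)|\Delta_n|^2 .$$

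The same bound, with a larger $C$, holds for $q(\Delta_{n+1},h_{n+1})=q(\Delta_n,h_{n+1})+q(h_{n+1},h_{n+1})$. For small $\tau$, both quantities are nonnegative, and their sum is $q(\Delta_{n+1},\Delta_{n+1})-q(\Delta_n,\Delta_n)$. Finally, for small $\tau$,

$$|h_{n+1}|\le(\Lambda-1+C\tau)\tau|\Delta_n|\le\Lambda\tau(1-\Lambda\tau)|\Delta_n|\le\Lambda\tau|\Delta_{n+1}|.$$

This proves the claim. We fix such a $\tau$ and the corresponding pair.

*Step 3: the exceptional set is null.* Let $Z_{n_0}$ be the Borel set of states at time $n_0$ whose orbits remain in $U$, in the sense above, and converge to $0$.

Suppose two such states differ by a nonzero multiple of $e$ in case (I), or of $(e,e)$ in case (II). Then (18) holds at $n_0$, so $q(\Delta_n,\Delta_n)$ stays above a positive constant. This contradicts $\Delta_n\to0$. Thus $Z_{n_0}$ meets each line in that direction at most once, and it is null by Fubini's theorem.

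Each step of the iteration is a smooth map of the state space whose differential is invertible almost everywhere. In case (II), this uses $\theta_n>0$, which makes $(z_{n-1},z_n)\mapsto(z_n,w_n)$ a diffeomorphism. Under such a map, preimages of null sets are null, by the inverse function theorem. Every initial state whose orbit converges to $0$ lies in the preimage of some $Z_{n_0}$. These initial states therefore form a null set. ∎

**Example 11.** A Hadamard surface is symmetric only if its curvature is constant. Theorem 10 thus applies to every other Hadamard surface, however close it is to the Euclidean or hyperbolic plane.

The mechanism is visible in the limiting operators of Lemma 9. They describe two narrow valleys, in directions $v$ and $v_\tau$, that cross at a small angle. On a surface, they give

$$\det\big(I-(A+B)G_\tau\big)=\frac{\langle Av_\tau,v_\tau\rangle}{\langle Bv_\tau,v_\tau\rangle}\cdot\frac{\langle Bv,v\rangle}{\langle Av,v\rangle}.$$

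When $A\neq B$, area can grow at first order in the angle. Averaging contributes damping only at second order.

### 4.2 General one-point methods

One might hope to avoid Theorem 10 by adapting the reflection and the averaging to the curvature. We allow any differentiable rule.

**Definition 12.** A *one-point splitting method* consists of constants $\lambda,\mu>0$ and $C^1$ maps $\Pi\colon\mathcal M^2\to\mathcal M$ and $\Theta\colon\mathcal M^3\to\mathcal M$, all independent of $\phi$ and $\psi$. Its iteration is

$$x_n=\operatorname{Prox}_{\lambda\psi}(z_n),\qquad y_n=\operatorname{Prox}_{\mu\phi}\big(\Pi(z_n,x_n)\big),\qquad z_{n+1}=\Theta(z_n,x_n,y_n).$$

The method *locally solves* a smooth strongly convex pair if it converges locally linearly at the point $z_*$ of $F$, and both proximal points computed from $z_*$ equal the minimizer.

**Lemma 13.** *In the setting of Lemma 9, suppose that $K$ is invertible and $\operatorname{tr}(KG)\ge0$ for all $G\in\mathcal G$. Then $D$ is zero or definite.*

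*Proof.* Lemma 9(i) gives $S\succeq0$. The function $\tau\mapsto\operatorname{tr}(KG_\tau)$ has a minimum at $0$. Hence (15) gives

$$\langle Dv,v\rangle Sv-\langle Sv,v\rangle Dv+\langle(A+B)v,v\rangle Wv=0\quad\text{for all }v.\tag{19}$$

Take a plane with a basis $e_1,e_2$ that is orthonormal for $A+B$. Put $v(t)=e_1\cos t+e_2\sin t$, $f(t)=\langle Dv,v\rangle$ and $g(t)=\langle Sv,v\rangle\ge0$. Pairing (19) with $v'(t)$ gives

$$gf'-fg'=2\langle We_1,e_2\rangle.\tag{20}$$

Suppose first that $D$ is indefinite. Take the plane spanned by any $v_+,v_-$ with $\langle Dv_+,v_+\rangle>0>\langle Dv_-,v_-\rangle$. Then $f$ has two simple zeros modulo $\pi$, with slopes of opposite signs. Evaluating (20) at these zeros shows that $\langle We_1,e_2\rangle=0$ and that $g$ vanishes at both. Since $S\succeq0$, it vanishes on the plane. Thus $\langle Kv_+,v_-\rangle=0$ for an open set of pairs, and $K=0$. This is a contradiction.

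Suppose next that $D\ne0$ and $De_1=0$ for some normalized $e_1$. Then (19) gives $We_1=0$. Choose $e_2$ with $\langle De_2,e_2\rangle\ne0$, so that $f$ is a nonzero multiple of $\sin^2t$. By (20), $g/f$ is constant on $(0,\pi)$, and hence $g(0)=0$. Therefore $Se_1=0$ and $Ke_1=0$, which is again a contradiction. ∎

**Theorem 14.** *On a nonsymmetric Hadamard manifold, no one-point splitting method locally solves every smooth strongly convex pair.*

*Proof.* Suppose that some method does. By Lemma 4, each $(x,u)\in\mathcal{TM}$ is the point of $\mathcal S$ for some pair. Put $z=\exp_x(\lambda u)$. Definition 12 and (3) force

$$\Pi(z,x)=\exp_x(-\mu u),\qquad\Theta(z,x,x)=z.$$

These identities hold for all $z$ and $x$. In particular, the method computes the points in (5).

By Proposition 2(iii), choose $(x_*,u_*)$ for which $D=A-B$ is neither zero nor definite. Let $K$ be the derivative of $\Theta$ in its third argument at $(z_*,x_*,x_*)$, in the coordinates $\eta$ and $\zeta$. Since $\Theta(z,x,x)=z$, the full differential of $\Theta$ there is

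$$(\zeta,\xi,\eta)\mapsto\zeta-K(\xi-\eta).\tag{21}$$

The iteration therefore has differential $I-KG$ at $z_*$, and $K$ does not depend on $H_\phi,H_\psi$.

Differentiating the estimate $d(z_n,z_*)\le C\rho^nd(z_1,z_*)$ at $z_1=z_*$ shows that $I-KG$ has spectral radius less than one. Hence $K$ is invertible and $\operatorname{tr}(KG)>0$. By Lemma 4, this holds for all $H_\phi,H_\psi\succ0$, which contradicts Lemma 13. ∎

We can now state the characterization.

**Theorem 15.** *For a Hadamard manifold $\mathcal M$, the following are equivalent.*

*(a) $\mathcal M$ is symmetric.*

*(b) For every convex pair, every $\lambda>0$, every $p\ge0$ and all parameters satisfying (C1)–(C3), Algorithms 5 and 6 converge locally linearly at every regular fixed point.*

*(c) For some $\lambda>0$, $p\ge0$ and $\{\alpha_n\}\subset[0,1]$, and for every smooth strongly convex pair, Algorithm 5 converges to the fixed point from a set of starting points of positive measure.*

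*(d) Some one-point splitting method locally solves every smooth strongly convex pair.*

*Proof.* Theorem 8 shows that (a) implies (b). The fixed point of a smooth strongly convex pair is regular, so (b) implies (c) and (d), using method (2) with $\alpha_n=1/2$. By Theorems 10 and 14, each of (c) and (d) implies (a). ∎

### 4.3 A corrected method

Equation (19) is satisfied by every multiple $K$ of $B-A$. This suggests a remedy: choose $\mu$ so small that $B\succ A$, and relax along $(B-A)(\xi-\eta)$. This direction can be formed without computing Hessians.

**Algorithm 16.** Let $0<\mu<\lambda$.

**Initialization:** Take $z_1\in\mathcal M$.

**Iterative step:** From $z=z_n$, compute $x,z',y$ by (5). Define the vector field $X(w)=\mu^{-1}\exp_w^{-1}z'-\lambda^{-1}\exp_w^{-1}z$, and set

$$z_{n+1}=\exp_x\Big(\exp_x^{-1}z-\mu\big(P_{x,y}X(y)-X(x)\big)\Big).$$

**Theorem 17.** *Let $\mathcal M$ be any Hadamard manifold, $(\phi,\psi)$ a convex pair, and $s_*=(x_*,u_*)\in\mathcal S$ a regular point. Let the sectional curvature be at least $-k^2$, with $k\ge0$, along the segment $\exp_{x_*}(tu_*)$, $|t|\le\lambda$. If*

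$$\frac1\mu>\frac1\lambda+k|u_*|,\tag{22}$$

*then Algorithm 16 converges locally linearly at $z_*=\exp_{x_*}(\lambda u_*)$.*

*Proof.* Put $\beta=\mu/\lambda$. By (7) and (22),

$$E:=B-A\succ0,\qquad\beta B\prec2A\tag{23}$$

at $s_*$, and hence on a compact neighborhood of $s_*$. Let $\bar s=(\bar x,\bar u)\in\mathcal S$ lie in this neighborhood, and use coordinates centered at $\bar s$. All estimates below are uniform in $\bar s$.

Let $z$ have coordinate $\zeta$, with $r=|\zeta|$ small. Write $(\xi,\nu)$ and $(\eta,\nu')$ for the coordinates of $s(z)$ and $s'(z)$, and put $e=\xi-\eta$. These vectors are $O(r)$. Lemma 3 and (4) give

$$\zeta=A\xi+\nu+O(r^2),\qquad\nu-\nu'=Be+O(r^2),\qquad\langle\nu,\xi\rangle\ge0\ge\langle\nu',\eta\rangle .$$

Consequently,

$$\langle\zeta+E\xi,e\rangle=\langle\nu,\xi\rangle-\langle\nu',\eta\rangle+\langle Be,e\rangle+O(r^3)\ge\langle Be,e\rangle-O(r^3).\tag{24}$$

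The update is a smooth function of $(z,x,y)$ that returns $z$ when $x=y$. At the center, $\nabla X=-E$. As in (21), the next iterate has coordinate

$$\zeta^+=\zeta-\beta Ee+O(r^2).$$

Define

$$\Psi(\zeta)=\max_{w\in\mathcal M}\Big\{\psi(\bar x)-\psi(w)+\frac{d^2(z,\bar x)-d^2(z,w)}{2\lambda}\Big\}.$$

Then $\Psi\ge0$ and $\Psi(0)=0$. The unique maximizer is $x$, which depends continuously on $z$. Hence $\Psi$ is $C^1$, and its gradient is obtained by differentiating with $w=x$ held fixed. For $w=\exp_{\bar x}\xi$, the fraction equals $\langle\bar u+\zeta,\xi\rangle$ plus a smooth remainder of second order in $\xi$. Thus $\nabla\Psi(\zeta)=\xi+O(r^2)$.

For two points $s(z_1),s(z_2)$ within $O(r)$ of $\bar s$, Lemma 3 and (4) give

$$\langle A^{-1}\Delta\zeta-\Delta\xi,\Delta\zeta\rangle=\langle\Delta\nu,\Delta\xi\rangle+\langle A^{-1}\Delta\nu,\Delta\nu\rangle+O(r)|\Delta\zeta|^2\ge-O(r)|\Delta\zeta|^2 .$$

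Integrating along the segment with direction $h=\zeta^+-\zeta$, we obtain

$$\Psi(\zeta^+)\le\Psi(\zeta)+\langle\xi,h\rangle+\tfrac12\langle A^{-1}h,h\rangle+O(r^3).$$

Put $V_{\bar s}(z)=\frac12\langle E^{-1}\zeta,\zeta\rangle+\Psi(\zeta)$. This function is comparable to $r^2$. Since $E+EA^{-1}E=BA^{-1}B-B$, estimates (23) and (24) give

$$\begin{aligned}V_{\bar s}(z^+)-V_{\bar s}(z)&\le-\beta\langle Be,e\rangle+\tfrac{\beta^2}2\langle(BA^{-1}B-B)e,e\rangle+O(r^3)\\&\le-\tfrac{\beta^2}2\langle Be,e\rangle+O(r^3).\end{aligned}$$

Let $V=\inf_{\bar s}V_{\bar s}$. Near $z_*$, it is comparable to $d^2(z,F)$. Points of $F$ are fixed by the iteration, so let $z\notin F$. Whenever $V_{\bar s}(z)\le2V(z)$, inequality (6) gives $r\le Cd(z,F)\le C'|e|$. The cubic term is therefore absorbed when $z$ is close to $z_*$, and $V(z^+)\le\rho^2V(z)$ for some $\rho<1$. Thus (12) holds with $e_n=V(z_n)^{1/2}$, and we conclude as in Theorem 8. ∎

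Condition (22) depends on the problem through $|u_*|$, so this result is consistent with Theorem 14. If the curvature is everywhere at least $-k^2$ and one of the two functions is $L$-Lipschitz, it suffices to take $1/\mu>1/\lambda+kL$.

## 5 Applications

We first show that regularity is generic, in the spirit of [18], without any smoothness assumption. The perturbation below moves $\phi$ by an isometry, which is close to the identity when $c'$ is close to $o$.

**Proposition 18.** *Let $\mathcal M$ be symmetric, $(\phi,\psi)$ a convex pair, $o\in\mathcal M$ and $\varepsilon>0$. For almost every $(c,c')\in\mathcal M^2$, every fixed point of the pair*

$$\phi\circ\sigma_o\circ\sigma_{c'},\qquad\psi+\tfrac\varepsilon2d^2(\cdot,c)$$

*is regular.*

*Proof.* Rename $\phi\circ\sigma_o$ as $\phi$. The perturbed graphs are $j_c(\Gamma_\psi)$ and $d\sigma_{c'}(\Gamma_\phi)$, where $j_c(x,u)=(x,u-\varepsilon\exp_x^{-1}c)$.

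For $s=(x,u)$ and $s'=(y,v)$, the equation $j_c(s)=d\sigma_{c'}(s')$ has exactly one solution $(c,c')=\Xi(s,s')$, namely

$$c'=\gamma(x,y;\tfrac12),\qquad c=\exp_x\big(\varepsilon^{-1}(u-d\sigma_{c'}v)\big).$$

The map $\Xi$ is smooth. By (3), $\Gamma_\psi\times\Gamma_\phi$ has a locally bi-Lipschitz parametrization by $\mathcal M^2$, so $\Xi$ induces a locally Lipschitz self-map of $\mathcal M^2$. By Rademacher's theorem and the area formula, for almost every $(c,c')$ this map has an invertible differential at every preimage.

Let $(s_*,s_*')$ be such a preimage. For $(s,s')\in\Gamma_\psi\times\Gamma_\phi$ near it,

$$\varrho(s,s_*)\le C\,d\big(\Xi(s,s'),(c,c')\big)\le C'\varrho\big(j_c(s),d\sigma_{c'}(s')\big).$$

The second inequality holds because $\Xi\big(s,(d\sigma_{c'})^{-1}j_c(s)\big)=(c,c')$. Since $j_c$ is a diffeomorphism, $j_c(s_*)$ is regular. ∎

### 5.1 Functionals with several summands

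To minimize $f_1+\dots+f_N$ on a Hadamard manifold $\mathcal N$, the parallel methods of [3, 4] use the pair

$$\phi(\mathbf x)=\sum_{k=1}^Nf_k(x_k),\qquad\psi=\iota_{\mathbf D}\tag{25}$$

on $\mathcal N^N$, where $\iota_{\mathbf D}$ is the indicator function of the diagonal. Here $\Gamma_\psi$ consists of the points $((x,\dots,x),\mathbf u)$ with $\sum_ku_k=0$.

The model in [3] is total variation denoising. Take a finite graph with vertex set $\mathcal V$, and partition its edges into classes $\mathcal E_2,\dots,\mathcal E_N$. Let $\mathcal N=\mathcal M^{\mathcal V}$ and $\beta>0$. For an input image $c\in\mathcal N$, put

$$f_1(x)=\tfrac12d^2(x,c),\qquad f_k(x)=\beta\sum_{\{i,j\}\in\mathcal E_k}d(x^i,x^j)\quad(k\ge2).\tag{26}$$

**Theorem 19.** *Let $\mathcal M$ be a Hadamard manifold. For almost every image $c$, the set $\mathcal S$ of the pair (25)–(26) is nonempty and all its points are regular. If $\mathcal M$ is symmetric, then for these images, every $\lambda>0$ and parameters as in Theorem 8, the parallel versions of Algorithms 5 and 6 converge locally linearly at every fixed point.*

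*Proof.* Put $g=f_2+\dots+f_N$. The unique minimizer is $x_*=\operatorname{Prox}_g(c)$, and $\exp_{x_*}^{-1}c\in\partial g(x_*)$. The sum rule for finite convex functions shows that $\mathcal S\ne\emptyset$.

Call an edge *tied* at $x$ if $x^i=x^j$. The distance function is smooth at an untied edge. At a tied edge, its subdifferential is $\{(w,-w):|w|\le1\}$.

The images with a prescribed set of tied edges form a submanifold $\Sigma$. For $x\in\Sigma$, the affine hull of $\partial g(x)$ is a smoothly varying translate of the normal space of $\Sigma$. These affine spaces form a manifold of dimension $\dim\mathcal N$. In it, the relative boundaries of the sets $\partial g(x)$ form a null set, by Fubini's theorem. The image of this set under $\exp$ is null, and there are finitely many $\Sigma$. Hence, for almost every $c$,

$$0\in\operatorname{ri}\sum_k\partial f_k(x_*)=\sum_k\operatorname{ri}\partial f_k(x_*).\tag{27}$$

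Fix such an image.

Every subgradient of $d$ at $(y^i,y^j)$ has the form $(w,-P_{y^j,y^i}w)$ with $|w|\le1$. It follows that, for $y$ near $x_*$, the set $P_{x_*,y}\partial f_k(y)$ lies within $O(d(y,x_*))$ of $\partial f_k(x_*)$.

Let $s=(\mathbf x,\mathbf u)\in\Gamma_\psi$ and $s'=(\mathbf y,\mathbf v)\in\Gamma_\phi$ lie near a point of $\mathcal S$. Let $\bar s\in\mathcal S$ be nearest to $s$, and put

$$\varepsilon=\varrho(s,s'),\qquad\ell=\varrho(s,\bar s),\qquad r=d(y_1,x_*).$$

All base points lie within $O(\varepsilon+r)$ of $x_*$. After transport to $x_*$, the vector $-\mathbf u$ has component sum zero and lies within $O(\varepsilon+r)$ of $\prod_k\partial f_k(x_*)$.

If a subspace meets the relative interior of a closed convex set, then on bounded sets the distance to their intersection is at most a constant times the sum of the two distances [19]. By (27), this applies here and gives $\ell=O(\varepsilon+r)$.

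Finally, $f_1$ is $1$-strongly convex, and the smooth function $\omega(\cdot,\bar s)$ has zero differential at $\bar s$. With (4), this gives

$$r^2\le-\omega(s',\bar s)\le\omega(s,\bar s)-\omega(s',\bar s)=O\big(\varepsilon(\ell+\varepsilon)\big).$$

Thus $\ell^2=O(\varepsilon\ell+\varepsilon^2)$, and so $\ell=O(\varepsilon)$. The last assertion follows from Theorem 8, since powers of a symmetric space are symmetric. ∎

### 5.2 The generalized Heron problem

Let $C_0,C_1,\dots,C_N\subset\mathcal M$ be nonempty, closed and geodesically convex. The generalized Heron problem [4, 20] is

$$\text{minimize }f(x)=\sum_{k=1}^Nd(x,C_k)\quad\text{subject to }x\in C_0.\tag{28}$$

We use the pair (25) on $\mathcal M^{N+1}$, with $f_0=\iota_{C_0}$ and $f_k=d(\cdot,C_k)$ for $k\ge1$. Since metric projections are nonexpansive, $f_k$ has a locally Lipschitz unit gradient outside $C_k$.

**Theorem 20.** *Let $x_*$ solve (28) and lie in none of $C_1,\dots,C_N$. Suppose that the vectors $n_k=\operatorname{grad}f_k(x_*)$, $k\ge1$, do not all lie on one line. Assume that one of the following holds:*

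*(a) the targets $C_1,\dots,C_N$ are points or closed balls;*

*(b) $\mathcal M$ has negative sectional curvature.*

*Then $\mathcal S$ is a single regular point. If $\mathcal M$ is symmetric, the parallel versions of Algorithms 5 and 6 converge locally linearly, for every $\lambda>0$ and parameters as in Theorem 8. Whether or not $\mathcal M$ is symmetric, Algorithm 16 does so under (22).*

*Proof.* For $y$ near $x_*$, put $\eta=\exp_{x_*}^{-1}y$. We first show that, for some $c>0$ and each $k\ge1$,

$$f_k(y)\ge f_k(x_*)+\langle n_k,\eta\rangle+c\big(|\eta|^2-\langle n_k,\eta\rangle^2\big)-O(|\eta|^3).\tag{29}$$

In case (a), $f_k$ differs locally from the distance to a point by a constant. Then (29) follows from Hessian comparison.

In case (b), let $\pi$ be the projection onto $C_k$. Expand the smooth function $d$ along the geodesic from $(x_*,\pi x_*)$ to $(y,\pi y)$, whose length is $O(|\eta|)$. The first-order term is at least $\langle n_k,\eta\rangle$, because $\pi x_*$ is nearest to $x_*$ in $C_k$. The second derivative is the index form of the normal part $J$ of the corresponding Jacobi field along the segment from $x_*$ to $\pi x_*$. In negative curvature, this form dominates a positive multiple of $\int(|J'|^2+|J|^2)$, and hence of $|J(0)|^2=|\eta|^2-\langle n_k,\eta\rangle^2$. This proves (29).

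For $y\in C_0$, optimality gives $\langle\sum_kn_k,\eta\rangle\ge0$. Since the $n_k$ do not all lie on one line, summing (29) yields $c'>0$ with

$$f(y)\ge f(x_*)+c'd^2(y,x_*)\quad\text{for }y\in C_0\text{ near }x_*.\tag{30}$$

Thus $x_*$ is the unique solution. The only multiplier is given by $u_k=-n_k$ for $k\ge1$ and $u_0=\sum_kn_k$.

Let $s=(\mathbf x,\mathbf u)\in\Gamma_\psi$ and $s'=(\mathbf y,\mathbf v)\in\Gamma_\phi$ lie near this point of $\mathcal S$, and put $\varepsilon=\varrho(s,s')$. The vector $\operatorname{grad}f(y_0)-v_0$ is a subgradient of $f+\iota_{C_0}$ at $y_0$. Its norm is $O(\varepsilon)$, because $\sum_{k\ge0}u_k=0$ and the gradients are Lipschitz.

The subgradient inequality and (30) give $d(y_0,x_*)=O(\varepsilon)$. All base points and all the vectors $u_k$ are then within $O(\varepsilon)$ of their values at the solution. This proves regularity, and Theorems 8 and 17 give the remaining assertions. ∎

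The proof also supplies an initialization. From a sufficiently accurate approximation $\tilde x$ of $x_*$, take the components $\exp_{\tilde x}(-\lambda\operatorname{grad}f_k(\tilde x))$ for $k\ge1$, and $\exp_{\tilde x}(\lambda\operatorname{grad}f(\tilde x))$ for $k=0$.

## 6 Conclusion

Symmetry is the exact geometric condition under which the Douglas–Rachford method and its two accelerated variants converge locally on all regular convex problems. Without symmetry, every one-point splitting method with constant step sizes fails to converge locally linearly on some smooth strongly convex problem. A second step size tied to the multiplier, together with a corrected relaxation, restores local convergence at regular points.

Our convergence results are local and assume regularity. We make no claim about arbitrary starting points on symmetric spaces or about fixed points that are not regular. The counterexamples are chosen after the step size, so they do not exclude tuning the step size to an individual problem.

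## Appendix A. Proof of Proposition 2

(i) The isometry $\sigma_x$ exchanges $\exp_xu$ and $\exp_x(-u)$, and its differential at $x$ is $-I$. The two Hessians therefore agree.

For the other parts, we use two classical facts [9, 15]. A complete simply connected manifold is symmetric if and only if $\nabla R=0$. This in turn holds if and only if, along every unit-speed geodesic $c$, the Jacobi operator $R(t)=R(\cdot,\dot c)\dot c$ is constant in a parallel frame.

(ii) Choose a geodesic with $R'(0)\ne0$, and put $e=\dot c(0)$. Let $J_0,J_1$ solve $J''+RJ=0$, with $J_0(0)=J_1'(0)=I$ and $J_0'(0)=J_1(0)=0$. Then

$$J_0(t)=I-\tfrac{t^2}2R(0)-\tfrac{t^3}6R'(0)+O(t^4),\qquad J_1(t)=tI-\tfrac{t^3}6R(0)-\tfrac{t^4}{12}R'(0)+O(t^5).$$

The Jacobi field with $J(0)=v$ and $J(t)=0$ satisfies $\mathcal A(te)v=-tJ'(0)$. Hence

$$\mathcal A(te)=tJ_1(t)^{-1}J_0(t)=I-\tfrac{t^2}3R(0)-\tfrac{t^3}{12}R'(0)+O(t^4).$$

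It follows that $\mathcal A(te)\ne\mathcal A(-te)$ for small $t\neq0$.

(iii) Denote the operator by $D(u)$. By (7), $D(u)u=(\lambda^{-1}-\mu^{-1})u$. If $\lambda=\mu$, the assertion follows from (ii).

Let $\lambda\ne\mu$, and suppose that the assertion fails. Then $D(u)$ is definite for every $u\neq0$, with a sign independent of $u$.

For a unit vector $e$, the operators $\mathcal A(re)/r$ converge as $r\to\infty$ to the Hessian $U(e)$ of the Busemann function of the ray in direction $e$ [21]. Along a unit-speed geodesic, the operators $U_\pm(t)=U(\pm\dot c(t))$ satisfy the Riccati equations

$$\mp U_\pm'+U_\pm^2+R=0 .$$

Letting $r\to\infty$ in $D(re)/r$ shows that $U(e)-U(-e)$ is semidefinite, with a sign independent of $e$. Replacing $e$ by $-e$ gives $U(e)=U(-e)$. The two Riccati equations now give $U_\pm'=0$. Thus $R=-U_\pm^2$ is constant along every geodesic, and $\mathcal M$ is symmetric. This is a contradiction. ∎

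## Appendix B. Proof of Lemma 4

Put $\xi=\exp_{x_*}^{-1}x$, $\rho(x)=\frac12|\xi|^2$ and $h(x)=\langle u_*,\xi\rangle+\frac12\langle H_\psi\xi,\xi\rangle$. The function $h$ has the required gradient and Hessian at $x_*$. Hence $\operatorname{Hess}h\succeq c_0I$ on $\{\rho\le\rho_0\}$, for some $c_0,\rho_0>0$.

Choose a smooth, convex, nondecreasing function $\chi$ that vanishes near $0$ and satisfies

$$\chi'(\rho(x))\ge c_0+|\operatorname{Hess}h(x)|\quad\text{whenever }\rho(x)\ge\rho_0 .$$

This is possible because the sublevel sets of $\rho$ are compact. Since $\operatorname{Hess}(\chi\circ\rho)\succeq\chi'(\rho)I$, the function $\psi_0=h+\chi\circ\rho$ is strongly convex. Construct $\phi_0$ in the same way.

Next, choose a smooth function $\vartheta$ that is positive away from $x_*$ and vanishes to infinite order at $x_*$. We also require that $\operatorname{Hess}(\vartheta\,\Phi(\xi))$ be bounded on $\mathcal M$ for each polynomial $\Phi$ of degree at most two. A sum of bump functions with rapidly decreasing coefficients has these properties.

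For small $\Phi$, the function $\psi=\psi_0+\vartheta\,\Phi(\xi)$ is strongly convex and has the same gradient and Hessian at $x_*$ as $\psi_0$. For each $x\ne x_*$, the affine map

$$\Phi\mapsto(\operatorname{grad}\psi(x),\operatorname{Hess}\psi(x))$$

is surjective.

Suppose that $\mathcal D(x,u,H)$ is continuous and is, for each $(x,u)$, a nonzero polynomial in the symmetric operator $H$. For fixed $x\ne x_*$, the equation $\mathcal D(x,\operatorname{grad}\psi(x),\operatorname{Hess}\psi(x))=0$ then holds only for a null set of $\Phi$. By Fubini's theorem, for almost every $\Phi$ it holds only for a null set of $x$. The same argument applies to $\phi$.

First take $\mathcal D=\det(\mathcal A(-\lambda u)-\lambda H)$. By (9), and because the proximal maps are diffeomorphisms, $R_{\lambda\phi}$ and $R_{\lambda\psi}$ have invertible differentials almost everywhere, for almost all small perturbations. The same then holds for their composition $T_1=T$. Fix such a function $\phi$.

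Now let $t<1$. Composing $T_t$ with the inverse of $\operatorname{Prox}_{\lambda\psi}$ gives the map

$$x\mapsto\gamma\Big(\exp_x(\lambda u),\ R_{\lambda\phi}\big(\exp_x(-\lambda u)\big);\ t\Big),\qquad u=\operatorname{grad}\psi(x).$$

By (9), its Jacobian determinant has the form $\mathcal D_t(x,u,H)$, with $H=\operatorname{Hess}\psi(x)$, and is polynomial in $H$.

At $H=\lambda^{-1}\mathcal A(-\lambda u)$, the second argument of $\gamma$ has zero differential and the first has an invertible differential. Moreover, $z\mapsto\gamma(z,w;t)=\exp_w((1-t)\exp_w^{-1}z)$ is a diffeomorphism. Hence this polynomial is nonzero. Since $\mathcal I$ is countable, almost every small $\Phi$ works for all $t\in\mathcal I$. ∎

## References

[1] Douglas, J., Rachford, H.H.: On the numerical solution of heat conduction problems in two and three space variables. Trans. Amer. Math. Soc. 82, 421–439 (1956)

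[2] Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16, 964–979 (1979)

[3] Bergmann, R., Persch, J., Steidl, G.: A parallel Douglas–Rachford algorithm for minimizing ROF-like functionals on images with values in symmetric Hadamard manifolds. SIAM J. Imaging Sci. 9, 901–937 (2016)

[4] Sahu, D.R., Sharma, S., Gautam, P.: Efficient Douglas–Rachford methods on Hadamard manifolds with applications to the Heron problems. arXiv:2509.23939 (2025)

[5] Sahu, D.R.: Applications of accelerated computational methods for quasi-nonexpansive operators to optimization problems. Soft Comput. 24, 17887–17911 (2020)

[6] Fernández-León, A., Nicolae, A.: Averaged alternating reflections in geodesic spaces. J. Math. Anal. Appl. 402, 558–566 (2013)

[7] Bergmann, R., Laus, F., Persch, J., Steidl, G.: Recent advances in denoising of manifold-valued images. arXiv:1812.08540 (2018)

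[8] Luke, D.R., Thao, N.H., Tam, M.K.: Quantitative convergence analysis of iterated expansive, set-valued mappings. Math. Oper. Res. 43, 1143–1176 (2018)

[9] Vanhecke, L., Willmore, T.J.: Interaction of tubes and spheres. Math. Ann. 263, 31–42 (1983)

[10] Eschenburg, J.-H.: A note on symmetric and harmonic spaces. J. London Math. Soc. (2) 21, 541–543 (1980)

[11] Lee, J.D., Simchowitz, M., Jordan, M.I., Recht, B.: Gradient descent only converges to minimizers. In: Conference on Learning Theory, pp. 1246–1257 (2016)

[12] Ryu, E.K.: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. 182, 233–273 (2020)

[13] Nilsson, M., Åkerman, A., Giselsson, P.: Extending Douglas–Rachford splitting for convex optimization. Preprint (2025)

[14] Santamaria, M.: Sharp convergence of extended Douglas–Rachford splitting with variable relaxation. arXiv:2611.29137 (2026)

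[15] Sakai, T.: Riemannian Geometry. American Mathematical Society, Providence (1996)

[16] Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)

[17] Li, C., López, G., Martín-Márquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. J. Lond. Math. Soc. (2) 79, 663–683 (2009)

[18] Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4, 425–430 (1979)

[19] Bauschke, H.H., Borwein, J.M., Li, W.: Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. Math. Program. 86, 135–160 (1999)

[20] Mordukhovich, B.S., Nam, N.M., Salinas, J.: Solving a generalized Heron problem by means of convex analysis. Amer. Math. Monthly 119, 87–99 (2012)

[21] Heintze, E., Im Hof, H.-C.: Geometry of horospheres. J. Differential Geom. 12, 481–491 (1977)
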